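# The Total Sample Complexity of Bias Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Baxter's model of bias learning, a learner chooses a hypothesis space after seeing training sets from many related tasks. For convenience of analysis, all the training sets have the same size. We ask how many examples are needed in total when this restriction is lifted. Consider the agnostic problem of choosing, to accuracy $\varepsilon$ and with constant confidence, the best of $K$ Boolean hypothesis spaces of VC dimension at most $d$. With equal training sets the worst-case total is $d\varepsilon^{-4}\log K$, up to a factor $\log^2(1/\varepsilon)$. With unequal sizes chosen in advance, we show that it is

$$\Theta\left(\frac{\log K}{\varepsilon^2}\,\log\frac1\varepsilon\,\Big(d+\log\log\frac1\varepsilon\Big)\right).$$

The factor $\log(1/\varepsilon)$ remains necessary when the learner chooses the sizes as the data arrive. For bounded $K$, that freedom removes exactly the iterated logarithm. The upper bounds extend to bounded losses under a covering number condition.

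## 1. Introduction

A bias learner has to divide its data between breadth and depth. It needs many tasks to find out what its environment looks like, and many examples of a task to find out how well a hypothesis space can solve it. In the model of Baxter (2000) the learner receives $m$ examples of each of $n$ tasks. The agnostic bounds given there ask for both $n$ and $m$ to be at least of order $\varepsilon^{-2}$, so the number of labelled examples is at least of order $\varepsilon^{-4}$.

Baxter remarks (Section 2.2) that the common size $m$ is adopted mainly to simplify the analysis. In this paper we determine how much can be gained by abandoning it. For finite families of Boolean hypothesis spaces, in the worst case over families and environments, there are three conclusions (formal statements are in Section 2):

- Equal training sets are expensive. No learner that uses them can improve on $\varepsilon^{-4}$ by more than logarithmic factors.

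- Unequal training sets whose sizes are planned in advance reduce the total to $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$ for fixed $K$ and $d$, and no further. We find the optimal total up to an absolute constant, jointly in all the parameters.

- Choosing the sizes sequentially saves at most the iterated logarithm, and does save it when $K$ is bounded. The rate $\varepsilon^{-2}$ of ordinary agnostic learning is out of reach however the learner samples.

### 1.1 Related Work

- **Sample complexity of bias learning.** Aliakbarpour et al. (2024) and Alon, Hanneke, Moran, and Shalit (2024) study how small a common size $m$ can be, mostly in the realizable case. The agnostic bounds in the first of these papers use at least $d/\varepsilon^2$ examples of every task. Zakerinia and Lampert (2025) prove generalization bounds for given unequal sizes. Cioba et al. (2021) study the allocation of a budget for a particular gradient-based meta-learner. These papers do not optimize over all allocations and all learners.

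- **Multilevel Monte Carlo.** The loss of a hypothesis space is a nested expectation, and $\varepsilon^{-4}$ is the familiar cost of treating non-smooth nested expectations by sample averages (Hu, Chen, & He, 2020). Combining many cheap estimates with a few expensive corrections is the multilevel method of Heinrich (1998) and Giles (2008). Applied directly to our problem it gives $O(d\varepsilon^{-2}\log^2(1/\varepsilon)\log K)$, so the exponent $2$ should be credited to that method. Giles and Goda (2019) reach $O(\varepsilon^{-2})$ for an optimum over finitely many decisions, assuming that near-ties are rare. We assume nothing about the environment. Our contributions are the improvement of the multilevel bound and the lower bounds that match it.

- **Sequential sampling.** Giles and Haji-Ali (2019) choose inner sample sizes adaptively in nested simulation. Lee and Valiant (2021) give optimal adaptive bounds for estimating the fraction of positively biased coins in a population whose biases are separated by a known gap. Our hard environments have no such gap, and mix tasks at every scale.

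- **Techniques.** Our regularizer includes entropies along a chain of nets, in the spirit of Audibert and Bousquet (2007). Its strength is selected by a rule of the kind introduced by Lepski (1990). The fact that a fixed distribution need not be hard at every sample size also underlies the $o(m^{-1/2})$ rates of Hanneke and Moran (2026); we need a quantitative statement that is uniform over distributions. Our lower bound for equal sizes uses the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

### 1.2 Overview of the Paper

Section 2 defines the sampling schemes and states the main results. Section 3 gives the upper bound in general form, explains the learner, and applies it to neural network features. Section 4 lists some remaining questions. The proofs are in the appendices.

Logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The following symbols are used throughout.

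| Symbol | Description |
|---|---|
| $P$, $Q$ | Task, environment |
| $\mathcal H$, $\mathbb H$ | Hypothesis space, family of hypothesis spaces |
| $\mathcal H^*(P)$ | Least loss of $\mathcal H$ on $P$ |
| $K$ | Bound on the number of spaces in $\mathbb H$ |
| $d$ | Bound on the dimension of each space |
| $\varepsilon$, $\delta$ | Accuracy, failure probability |
| $b$ | $\log(K/\delta)$ |
| $L$ | $\log(1/\varepsilon)$ |
| $Pf$ | Expectation of $f$ under $P$ |

## 2. The Sampling Model

### 2.1 Bias Learning

A *task* is a distribution $P$ on $X\times Y$, and an *environment* is a distribution $Q$ on tasks. Given a loss $l$ with values in $[0,1]$, a hypothesis space $\mathcal H$ has the loss class $\mathcal H_l=\{(x,y)\mapsto l(h(x),y):h\in\mathcal H\}$. Put

$$\mathcal H^*(P)=\inf_{f\in\mathcal H_l}Pf,\qquad \mathrm{er}_Q(\mathcal H)=\mathbb E_{P\sim Q}\,\mathcal H^*(P).$$

The learner has access to independent tasks $P_1,P_2,\dots\sim Q$, and sees each only through independent examples drawn from it. The learner may be randomized. It *succeeds* for a family $\mathbb H$ if, for every $Q$, with probability at least $1-\delta$ it outputs $\hat{\mathcal H}\in\mathbb H$ satisfying

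$$\mathrm{er}_Q(\hat{\mathcal H})\le\inf_{\mathcal H\in\mathbb H}\mathrm{er}_Q(\mathcal H)+\varepsilon .$$

A family is *Boolean* if $Y=\{\pm1\}$ and $l$ is the discrete loss. We assume that all spaces are permissible in Baxter's sense and that nets and minimizers can be chosen measurably. This holds, for example, for countable spaces of measurable functions.

### 2.2 Three Ways to Spend a Budget

**Definition 1.** *A learner has budget $T$ if it never draws more than $T$ examples altogether. It is*

- equal-sized *if it draws $m$ examples from each of $n$ tasks, with $n$ and $m$ fixed in advance;*
- planned *if it draws $m_i$ examples from task $i$, with $m_1,m_2,\dots$ fixed in advance;*
- sequential *if it chooses the task from which to draw each example using all it has seen so far. It may return to earlier tasks.*

*Let $T_{\rm eq}$, $T_{\rm plan}$ and $T_{\rm seq}$ be the least budgets for which every Boolean family of at most $K$ spaces, each of VC dimension at most $d$, has a successful learner of the corresponding kind.*

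### 2.3 Total Sample Complexity

All our results hold for $K\ge2$, $d\ge1$, $0<\delta\le1/8$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant.

**Theorem 1.** *For planned learners,*

$$c\,\frac{bL\,(d+\log L)}{\varepsilon^2}\le T_{\rm plan}\le C\,\frac{bL\,(d+\log L)}{\varepsilon^2}.$$

**Theorem 2.** *For sequential learners,*

$$c\,\frac{bLd}{\varepsilon^2}\le T_{\rm seq}\le C\,\frac{bL\,(d+\log\min\{K,L\})}{\varepsilon^2}.$$

**Theorem 3.** *For equal-sized learners,*

$$c\,\frac{bd}{\varepsilon^4L^2}\le T_{\rm eq}\le C\,\frac{bd}{\varepsilon^4}.$$

*Proof.* The lower bounds are proved in Appendix B. The upper bounds in Theorems 1 and 2 follow from Theorem 4 below.

The upper bound in Theorem 3 is standard. With $m=Cd/\varepsilon^2$, the least empirical error of $\mathcal H$ on a training set has expectation within $\varepsilon/4$ of $\mathrm{er}_Q(\mathcal H)$. Hoeffding's inequality and a union bound then show that $n=Cb/\varepsilon^2$ tasks suffice. $\square$

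Several points about these results deserve mention.

1. The logarithms already appear in a very small problem. For $K=2$ and $d=1$, our hard family has two inputs. One space contains the two constant functions and the other contains the two non-constant functions. At constant confidence, choosing between them takes $\Theta(\varepsilon^{-2}L\log L)$ examples with planned sizes and $\Theta(\varepsilon^{-2}L)$ with sequential ones.

2. The bounds in Theorem 2 match whenever $\log\min\{K,L\}=O(d)$. Otherwise they differ by a factor of at most $O(\log\log(1/\varepsilon))$.

3. The learner works by estimating each $\mathrm{er}_Q(\mathcal H)$, and two such estimates suffice to choose between two spaces. The proofs therefore also give the worst-case cost of estimating $\mathrm{er}_Q(\mathcal H)$, at constant confidence, for one space of VC dimension at most $d$. It is $\Theta(\varepsilon^{-2}L(d+\log L))$ with planned sizes and $\Theta(\varepsilon^{-2}Ld)$ with sequential ones.

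## 3. Learning from Unequal Training Sets

### 3.1 The General Upper Bound

Recall that the capacity $\mathcal C(\gamma,\mathcal F)$ is the supremum over $P$ of the $\gamma$-covering number of $\mathcal F$ in $L^1(P)$.

**Theorem 4.** *Let the loss take values in $[0,1]$. Suppose that $\mathbb H$ has at most $K$ members, each satisfying*

$$\mathcal C(\gamma,\mathcal H_l)\le(2/\gamma)^d\qquad(0<\gamma\le1).\tag{1}$$

*Then there is a successful planned learner with budget $CbL(d+\log L)/\varepsilon^2$, and a successful sequential learner with budget $CbL(d+\log K)/\varepsilon^2$.*

*Proof.* See Appendix A. $\square$

A Boolean space of VC dimension at most $v$, where $v\ge1$, has capacity at most $e(v+1)(2e/\gamma)^v$ (Haussler, 1995). It therefore satisfies (1) with $d=5v$.

### 3.2 How the Learner Works

About $d4^j$ examples determine $\mathcal H^*(P)$ to accuracy $2^{-j}$. We call this *level* $j$. The multilevel method estimates the mean difference between consecutive levels, using fewer tasks as $j$ grows. If the variance of each difference is bounded separately by $O(4^{-j})$, the number of levels enters once in the variance and again in the cost. This produces a factor $L^2$.

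To save one of these factors we show that, for a suitable estimator, a single task cannot be hard at many levels. At level $j$ we fit a regularized mixture of hypotheses, with loss function $\hat f_j$. For every task $P$, and over a whole range of levels $J\le j<5J/4$, we obtain

$$\sum_j4^j\,\mathbb E\big(P\hat f_j-\mathcal H^*(P)\big)^2\le C,\qquad \sum_{j>J}\mathbb E\,P(\hat f_j-\hat f_{j-1})^2\le C.\tag{2}$$

The usual uniform convergence argument would bound each term by a constant. Here the whole sum is bounded.

Empirical risk minimization violates the second inequality. When two very different hypotheses are tied, it keeps jumping between them. We therefore relax the regularization only when the data show a significant gain. This is a test, repeated at about $L$ levels. A planned learner pays $\log L$ to keep its false alarms rare, whereas a sequential learner can pay for confirmation only after an alarm.

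### 3.3 Learning Neural Network Features

Consider the family in Section 3.3 of Baxter (2000). It has $W$ feature weights, $k$ features, a Lipschitz squashing function, bounded weights and squared loss. Assume in addition that the inputs are bounded. The loss is then uniformly Lipschitz in all the weights.

Placing grids on the weights gives a number $\kappa\ge2$, depending on the architecture and these bounds but not on $\varepsilon$, with two properties. First, each space has $\mathcal C(\gamma,\mathcal H_l)\le(\kappa/\gamma)^{k+1}$. Second, some subfamily of at most $(\kappa/\varepsilon)^W$ spaces approximates every $\mathcal H^*$ uniformly within $\varepsilon/2$. Applying Theorem 4 to this subfamily, with $d=(k+1)\log_2\kappa$, gives the following.

**Corollary 5.** *For bounded inputs, this family has a successful planned learner with budget*

$$O\left(\frac{L}{\varepsilon^2}\,(k\log\kappa+\log L)\Big(W\log\frac\kappa\varepsilon+\log\frac1\delta\Big)\right).$$

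Apart from logarithms this is $Wk/\varepsilon^2$. The product of the bounds on $n$ and $m$ in Baxter's Theorem 8 is $Wk/\varepsilon^4$.

## 4. Conclusion

Requiring equal training sets nearly squares the dependence of the total sample size on $1/\varepsilon$. For finite Boolean families we have found the exact worst-case order of the total when the sizes are planned freely. We have also shown that sequential sampling improves it by at most an iterated logarithm. Some questions remain:

- **Sequential sampling with many small spaces.** We have not closed the gap in Theorem 2 when $d$ is much smaller than $\log\min\{K,L\}$.
- **Infinite families.** Corollary 5 uses a uniform cover of the family. Can the distribution-dependent covers in Baxter's capacity of $\mathbb H^*$ be used at the same cost?
- **Particular families.** Our lower bounds are proved for parities. We do not know which logarithms are necessary for neural network features.

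## Appendix A. Proof of Theorem 4

We use three standard facts. In the first two, $\hat P$ is the empirical measure of $m$ independent examples from $P$.

**(F1)** (Haussler, 1992.) Let $\mathcal U$ be a permissible class of $[0,1]$-valued functions, and let $0<\alpha<1$, $\nu>0$ and $m\ge2/(\alpha^2\nu)$. Except with probability $4\mathcal C(\alpha\nu/8,\mathcal U)e^{-\alpha^2\nu m/16}$, every $g\in\mathcal U$ satisfies $|\hat Pg-Pg|\le\alpha(\hat Pg+Pg+\nu)$.

**(F2)** (Talagrand's inequality; Bousquet, 2002.) Let $S=\sup_g|\hat Pg-Pg|$, over a separable class with $Pg^2\le v$ and $|g|\le M$. For $s>0$, except with probability $e^{-s}$,

$$S\le2\,\mathbb ES+C\big(\sqrt{vs/m}+Ms/m\big).$$

**(F3)** (The transportation lemma for sub-Gaussian functions; Boucheron, Lugosi, & Massart, 2013, Chapter 4.) If $\mathbb E_q\exp(\xi^2/\Theta^2)\le2$, then every distribution $q'$ satisfies $|\mathbb E_{q'}\xi-\mathbb E_q\xi|\le C\Theta\sqrt{\mathrm{KL}(q'\|q)}$.

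Divide the levels $j=1,2,\dots$ into consecutive *epochs*. The epoch starting at $J$ consists of the integers $J\le j<5J/4$, so it has at most $J$ levels. In Sections A.1–A.4 we fix an epoch, a task $P$ and a space $\mathcal H$.

### A.1 The Regularizer

Draw a *pilot sample* of $\lceil Cd4^J\rceil$ examples, with empirical measure $\hat P_0$. Call it *good* if all $f,g\in\mathcal H_l$ satisfy

$$P|f-g|\le2\hat P_0|f-g|+3^{-J},\qquad \big|(P-\hat P_0)(f-g)^2\big|\le1/J.\tag{3}$$

The functions $|f-g|$ and $(f-g)^2$ form a class of capacity at most $2(8/\gamma)^{2d}$. Apply (F1) with $\alpha=1/(3J)$ and $\nu=3^{-J}$. Since $J^33^J\le C4^J$, the pilot is good except with probability $16^{-J}$. The constructions below make sense for every pilot. The estimates involving $P$ in Sections A.1–A.4 are conditional on a good one.

Let $I\le J$ be the least integer with $4^{-I}\le3^{-J}$. For $1\le i\le I$, let $N_i\subseteq\mathcal H_l$ be a maximal set with pairwise $L^1(\hat P_0)$ distances greater than $4^{-i}$. By (1), $|N_i|\le4^{(i+1)d}$. Put $N=N_I$. By (3),

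$$0\le\min_{f\in N}Pf-\mathcal H^*(P)\le3\cdot3^{-J}.\tag{4}$$

For $f\in N$, let $\pi_if$ be a nearest point of $N_i$, and let $\pi_0f=0$. Then $f$ is the sum of its *links* $\lambda_i(f)=\pi_if-\pi_{i-1}f$. There are at most $4^{(2i+1)d}$ links of depth $i$. By (3), each of them satisfies

$$|\lambda|\le1,\qquad P\lambda^2\le\sigma_i^2:=16\cdot4^{-i}.$$

Note that $\sigma_i^2\ge3^{-J}$.

For a distribution $p$ on $N$, let $f_p=\sum_fp(f)f$, and let $p^{(i)}$ be the law of $\lambda_i(f)$ when $f\sim p$. Writing $\mathrm{Ent}$ for Shannon entropy, define

$$R(p)=\hat P_0f_p^2-\frac1d\sum_{i=1}^I2^{-i}\,\mathrm{Ent}(p^{(i)}).$$

This function is convex and continuous, and the learner can compute it. Also

$$\max R-\min R\le1+\log4\sum_{i\ge1}2^{-i}(2i+1)<8.$$

Finally, $(f_p-f_q)^2=-\frac12\sum_{f,g}(p-q)(f)\,(p-q)(g)\,(f-g)^2$ pointwise. Hence (3) gives

$$P(f_p-f_q)^2\le\hat P_0(f_p-f_q)^2+2/J.\tag{5}$$

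### A.2 The Regularization Path

Let $e(p)=Pf_p-\min_{f\in N}Pf\ge0$. For $u>0$, let $p_u$ minimize $F_u(p)=u\,e(p)+R(p)$. Write $e_u=e(p_u)$ and $D_u(p)=F_u(p)-F_u(p_u)$.

The derivative of $F_u$ at $p_u$ in the direction of $p$ is nonnegative. In particular it is not $-\infty$, so $p^{(i)}\ll p_u^{(i)}$ for each $i$. Subtracting this derivative from $D_u(p)$ leaves the Bregman divergence of $R$. Thus

$$D_u(p)\ge\hat P_0(f_p-f_{p_u})^2+\frac1d\sum_i2^{-i}\,\mathrm{KL}\big(p^{(i)}\|p_u^{(i)}\big).\tag{6}$$

Directly from the definitions,

$$D_u(p_{u'})+D_{u'}(p_u)=(u'-u)(e_u-e_{u'}),\tag{7}$$

so $e_u$ is nonincreasing in $u$.

The quantity $\Phi(u)=\min F_u$ lies between $\min R$ and $\max R$. It satisfies $\Phi(u)-\Phi(u/2)\ge F_u(p_u)-F_{u/2}(p_u)=ue_u/2$. Summing over all integer powers of two gives

$$\sum_{u\in2^{\mathbb Z}}ue_u\le16.\tag{8}$$

For each level $j$ of the epoch, let $u_j$ be the least $u\in2^{\mathbb Z}$ such that

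$$u\ge2^jJ^{-1/2}\quad\text{and}\quad e_u\le u4^{-j}.$$

Put $\theta_j=u_j2^{-j}$ and $f_j^*=f_{p_{u_j}}$. By (8), the value $u=4\cdot2^j$ qualifies, so $J^{-1/2}\le\theta_j\le4$. The number $\theta_j$ measures how hard the task is at level $j$.

**Lemma 6.** *Over the epoch, $\sum_j\theta_j^2\le C$. For consecutive levels of the epoch, $P(f_{j+1}^*-f_j^*)^2\le5\theta_j^2$.*

*Proof.* The levels with $\theta_j<2J^{-1/2}$ contribute at most $4$ to the sum. At any other level, $u=u_j/2$ satisfies the first condition and so must fail the second. Hence $\theta_j^2=4u^24^{-j}<4ue_u$. For a fixed $u$ these numbers belong to a geometric progression of ratio $1/4$, so their sum is at most $\frac{16}{3}ue_u$. Now use (8).

Any $u$ that qualifies at level $j+1$ qualifies at level $j$, and $4u_j$ qualifies at level $j+1$. So $u_j\le u_{j+1}\le4u_j$. By (7), $D_{u_j}(p_{u_{j+1}})\le3u_je_{u_j}\le3\theta_j^2$. The second claim follows from (5), (6) and $1/J\le\theta_j^2$. $\square$

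### A.3 The Sampling Error

Fix a level $j$, and abbreviate $\theta=\theta_j$, $p^*=p_{u_j}$ and $f^*=f_j^*$. Put

$$\rho(p)=\sqrt{D_{u_j}(p)+\theta^2}.$$

Given $x\ge1$, draw $m=\lceil C_0(d+x)4^j\rceil$ new examples, with empirical measure $\hat P$. Define

$$S=\sup_p\frac{|(\hat P-P)(f_p-f^*)|}{\rho(p)},\qquad\Lambda=\max\{1,2^jS\}.$$

**Lemma 7.** *If $C_0$ is a large enough absolute constant, then $\Pr(\Lambda>y)\le e^{-xy}$ for all $y\ge1$. Consequently $\mathbb E[\Lambda^4;\Lambda>1]\le Ce^{-x}$.*

*Proof.* By (5) and (6), the functions $g_p=(f_p-f^*)/\rho(p)$ satisfy $Pg_p^2\le2$ and $|g_p|\le\sqrt J$. We first show that $\mathbb ES\le C\sqrt{d/m}$.

For a link $\lambda$ of depth $i$ and $0\le s\le\sigma_i^2$, Bernstein's inequality gives

$$\Pr\big(|(\hat P-P)\lambda|>s\big)\le2\exp\big(-ms^2/(4\sigma_i^2)\big).$$

Let $\mathcal B$ be the event that $|(\hat P-P)\lambda|>\sigma_i^2$ for some $i$ and some link of depth $i$. Then

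$$\Pr(\mathcal B)\le2J\,4^{3Jd}\exp(-m3^{-J}/4).$$

We have $m3^{-J}\ge C_0d(4/3)^J$, so this is at most $(Jm)^{-1/2}$ when $C_0$ is large. Since $S\le2\sqrt J$, the event $\mathcal B$ contributes at most $2/\sqrt m$ to $\mathbb ES$.

For a link of depth $i$, let $\xi_i(\lambda)=\sqrt m\,(\hat P-P)\lambda/\sigma_i$ if $|(\hat P-P)\lambda|\le\sigma_i^2$, and let $\xi_i(\lambda)=0$ otherwise. Then $\Pr(|\xi_i(\lambda)|>s)\le2e^{-s^2/4}$ for all $s\ge0$. It follows that

$$A_i=\sum_\lambda p^{*(i)}(\lambda)\exp\big(\xi_i(\lambda)^2/8\big)$$

has expectation at most $3$. Put $\Theta_i^2=8\max\{1,\log_2A_i\}$, so that $\mathbb E\Theta_i^2\le C$. By Jensen's inequality, the hypothesis of (F3) holds for $p^{*(i)}$, $\xi_i$ and $\Theta_i$. Outside $\mathcal B$ we therefore have, for all $p$ at once,

$$|(\hat P-P)(f_p-f^*)|\le\frac C{\sqrt m}\sum_i2^{-i}\Theta_i\sqrt{\mathrm{KL}(p^{(i)}\|p^{*(i)})}\le C\sqrt{\frac dm}\Big(\sum_i2^{-i}\Theta_i^2\Big)^{1/2}\rho(p).$$

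The last step uses the Cauchy–Schwarz inequality and (6). This proves the bound on $\mathbb ES$.

By (F2), except with probability $e^{-xy}$,

$$S\le C\big(\sqrt{d/m}+\sqrt{xy/m}+\sqrt J\,xy/m\big).$$

As $j\ge J$, this is at most $y2^{-j}$ when $C_0$ is large. Integrating the tail gives the last assertion. $\square$

### A.4 A Single Trial

A *trial* at level $j$ with parameter $x$ draws the sample of Section A.3 and then does the following.

1. For each $t\in2^{\mathbb Z}\cap[J^{-1/2},8]$, find $\hat p_t$ minimizing $t2^j\hat Pf_p+R(p)$.
2. Among these values choose $\hat t$ minimizing $2^j\hat Pf_{\hat p_t}+4t$.
3. Return $\hat t$ and $\hat f=f_{\hat p_{\hat t}}$.

**Lemma 8.** *Let $\omega=\Lambda^2\max\{\theta,\hat t\}$. Then*

$$0\le P\hat f-\mathcal H^*(P)\le C\omega2^{-j},\qquad P(\hat f-f^*)^2\le C\omega^2.$$

*If $\Lambda=1$, then $\hat t\le10\theta$.*

*Proof.* Write

$$z_t=2^j\hat P(f_{\hat p_t}-f^*),\qquad r_t=2^j(\hat P-P)(f_{\hat p_t}-f^*),\qquad\rho_t=\rho(\hat p_t).$$

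Then $|r_t|\le\Lambda\rho_t$ and $z_t-r_t=2^j(e(\hat p_t)-e(p^*))$. Since $2^je(p^*)\le\theta$,

$$z_t\ge-\theta-\Lambda\rho_t.\tag{9}$$

The optimality of $\hat p_t$ gives $R(\hat p_t)-R(p^*)\le-tz_t$. Hence $D_{u_j}(\hat p_t)\le\theta(z_t-r_t)-tz_t$, and so

$$\rho_t^2\le\theta^2+(\theta-t)z_t+\theta\Lambda\rho_t.\tag{10}$$

For $t\ge\theta$, substituting (9) in (10) yields $\rho_t^2\le t\theta+t\Lambda\rho_t$. Therefore

$$\rho_t\le2\Lambda t,\qquad z_t\ge-3\Lambda^2t\qquad(t\ge\theta).\tag{11}$$

The value $t=2\theta$ is among those tried. For it, (10) gives $\theta z_t\le\theta^2+\theta\Lambda\rho_t-\rho_t^2\le2\Lambda^2\theta^2$. By the choice of $\hat t$,

$$z_{\hat t}+4\hat t\le10\Lambda^2\theta.\tag{12}$$

If $\Lambda=1$ and $\hat t\ge\theta$, then (11) and (12) give $\hat t\le10\theta$. This proves the last assertion.

If $\hat t<\theta$, then (10) and (12) give $\rho_{\hat t}^2\le11\Lambda^2\theta^2+\Lambda\theta\rho_{\hat t}$, so $\rho_{\hat t}\le4\Lambda\theta$. Together with (11), this shows that $\rho_{\hat t}\le4\Lambda\max\{\theta,\hat t\}$ in all cases. By (5) and (6), $P(\hat f-f^*)^2\le2\rho_{\hat t}^2\le32\omega^2$. Moreover

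$$2^je(\hat p_{\hat t})\le z_{\hat t}+\theta+\Lambda\rho_{\hat t}\le15\omega.$$

It remains to add the error in (4). Since $j<5J/4$ and $2^{5/4}<3$, that error is at most $CJ^{-1/2}2^{-j}\le C\omega2^{-j}$. $\square$

### A.5 Planned and Sequential Estimates

We now define $\hat f_j$ for every $\mathcal H\in\mathbb H$, in two ways. All spaces share the same examples.

- **Planned.** Run one trial with $x=1+\log J$, and take its output.
- **Sequential.** In round $s=1,2,\dots$ run a new trial with $x_s=2s+\log K$. Each space accepts the output of the first round in which its own $\hat t$ is at most $2^s\sqrt{K/J}$. Stop when all spaces have accepted. This must happen, because $\hat t\le8$.

Put $a=d+\log J$ in the planned case and $a=d+\log K$ in the sequential case.

**Lemma 9.** *In both cases (2) holds for every task, space and epoch, where the levels of the epoch share one pilot. If $M_j$ is the number of examples used at level $j$, including the pilot, then $\sum_j4^{-j}\,\mathbb EM_j\le CaJ$ over the epoch.*

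*Proof.* Fix a space and a good pilot. Let $\omega_j$ be the value of $\omega$ in the trial whose output is taken. If that trial has $\Lambda=1$, then $\omega_j\le10\theta_j$. In the planned case, Lemma 7 therefore gives

$$\mathbb E\omega_j^2\le100\theta_j^2+64\,\mathbb E[\Lambda^4;\Lambda>1]\le100\theta_j^2+C/J\le C\theta_j^2.$$

In the sequential case, a trial accepted in round $s$ has $\max\{\theta_j,\hat t\}\le2^s\sqrt K\,\theta_j$. So

$$\mathbb E\omega_j^2\le100\theta_j^2+C\sum_se^{-x_s}4^sK\theta_j^2\le C\theta_j^2.$$

Lemmas 6 and 8 and the triangle inequality now give (2) conditionally on a good pilot. Bad pilots contribute at most $J\,4^{5J/4}16^{-J}\le C$ to either sum.

The bound on $M_j$ is immediate in the planned case. In the sequential case, round $s$ uses at most $Cas4^j$ examples. Given a good pilot, a space can reject in round $s$ only if $\Lambda>1$ or $10\theta_j>2^s\sqrt{K/J}$. The probability of this is at most

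$$\frac{e^{-2s}}K+\frac{100J\theta_j^2}{4^sK}.$$

Given a bad pilot, rejection requires $8>2^s\sqrt{K/J}$. Bad pilots therefore add at most $16^{-J}\cdot64J/(4^sK)$.

Sum these bounds over the spaces and over the levels of the epoch, using Lemma 6. The expected number of levels that need round $s+1$ is at most $CJ4^{-s}$. Summing the costs over $s$ completes the proof. $\square$

### A.6 Putting It Together

Let $\ell$ be the least integer with $2^{-\ell}\le c_1\varepsilon$, where $c_1$ is a small absolute constant. Then $\ell\le CL$. In the planned case we now take $a=d+\log L$, which changes Lemma 9 only by a constant. Put $\hat f_0=0$.

For $1\le j\le\ell$, generate a variable $V_j$ for each space as follows.

1. Draw a new task $P\sim Q$.
2. Compute $\hat f_j$ and $\hat f_{j-1}$ from examples of this task. Use a common pilot if the two levels lie in the same epoch, and separate pilots otherwise.
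3. Let $V_j$ be the average of $\hat f_j-\hat f_{j-1}$ over $4^j$ further examples of the task.

Given $P$, the function $\hat f_j$ has the same law in the constructions of $V_j$ and $V_{j+1}$. So the expectations telescope: $\sum_j\mathbb EV_j=\mathbb E\,P\hat f_\ell$. By (2), this is within $C2^{-\ell}\le\varepsilon/4$ of $\mathrm{er}_Q(\mathcal H)$. Also

$$4^j\,\mathbb EV_j^2\le4^j\,\mathbb E(P\hat f_j-P\hat f_{j-1})^2+\mathbb E\,P(\hat f_j-\hat f_{j-1})^2.$$

By (2), the sum of these quantities over an epoch is at most $C$. At the first level of the epoch we bound the last term by $1$, and apply (2) to the preceding epoch, if there is one.

For $j$ in the epoch starting at $J$, average

$$n_j=\big\lceil C_1\varepsilon^{-2}4^{-j}\sqrt{\ell/J}\,\big\rceil$$

independent copies of $V_j$. Then add these averages over $j$. The starting points $J$ grow geometrically, so the variance of the result is at most

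$$\frac{C\varepsilon^2}{C_1}\sum_J\sqrt{J/\ell}\le\frac{\varepsilon^2}{160}$$

when $C_1$ is large. By Chebyshev's inequality, the result is within $\varepsilon/2$ of $\mathrm{er}_Q(\mathcal H)$ with probability at least $0.9$.

Since $4^j\le C\varepsilon^{-2}$, rounding increases $n_j$ by at most a constant factor. By Lemma 9, the expected number of examples used, for all spaces together, is at most

$$C\varepsilon^{-2}\sum_JaJ\sqrt{\ell/J}\le CaL/\varepsilon^2.$$

In the planned case all sizes are deterministic. In the sequential case, abandon the computation and return $0$ if it is about to exceed ten times this bound. By Markov's inequality, each estimate is still accurate with probability at least $0.8$.

Repeat the computation $\lceil Cb\rceil$ times independently, and take the median for each space. By Hoeffding's inequality and a union bound, all the medians are accurate to $\varepsilon/2$ with probability at least $1-\delta$. The learner outputs a space with the smallest median. $\square$

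## Appendix B. Proofs of the Lower Bounds

### B.1 The Hypothesis Space Family

Let $B=\lfloor\log_2K\rfloor$ if $K\ge1/\delta$, and let $B=1$ otherwise. Take $X=\{1,\dots,B\}\times\mathbb F_2^d$, and call the first coordinate the *block*. For $v\in\mathbb F_2^d$ write $\chi_v(x)=(-1)^{v\cdot x}$, and call $v_1$ the *side* of $v$. For $\sigma\in\{0,1\}^B$ define

$$\mathcal H_\sigma=\big\{(i,x)\mapsto\pm\chi_{(\sigma_i,v')}(x):v'\in\mathbb F_2^{d-1}\big\}.$$

There are at most $K$ spaces. Each has $2^d$ members, and hence VC dimension at most $d$.

For $|\beta|\le1$, let $P_{i,v,\beta}$ be the task on block $i$ with $x$ uniform and $\mathbb E[y\mid x]=\beta\chi_v(x)$. When $\beta=0$ we call it *pure noise*. By the orthogonality of the characters,

$$\mathcal H_\sigma^*(P_{i,v,\beta})=\tfrac12-\tfrac12|\beta|\,\mathbf 1\{v_1=\sigma_i\}.\tag{13}$$

We will use collections of environments $(Q_\sigma)$ with three properties:

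- The block $i$ of a task is uniform. Given $i$, the law of $(v,\beta)$ depends only on $\sigma_i$.
- Given $i$, the task is pure noise with probability at least $1/2$.
- $\mathrm{er}_{Q_\sigma}(\mathcal H_{\sigma'})-\mathrm{er}_{Q_\sigma}(\mathcal H_\sigma)\ge10\varepsilon\,|\{i:\sigma_i\ne\sigma'_i\}|/B$.

Let $\mathbb E_\circ$ and $\Pr_\circ$ refer to a sequence of pure noise examples. Let $q_s(t)$ be the density, relative to pure noise, of the first $t$ examples of a random task from a block with $\sigma_i=s$. Then $q_s(t)\ge1/2$. For a bounded stopping time $\tau$ define

$$\mathcal I(\tau)=\mathbb E_\circ\frac{(q_0(\tau)-q_1(\tau))^2}{\min\{q_0(\tau),q_1(\tau)\}}.$$

**Lemma 10.** *A successful planned learner has $\sum_k\mathcal I(m_k)\ge cb$. If $\mathcal I(\tau)\le\iota\,\mathbb E_\circ\tau$ for every bounded stopping time, then a successful sequential learner has budget at least $cb/\iota$.*

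*Proof.* Let $\mathbb P_\sigma$ be the law under $Q_\sigma$ of everything the learner sees, including its random bits. Let $\sigma^i$ be $\sigma$ with coordinate $i$ changed. We claim that some $\sigma$ satisfies

$$\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\ge cb.\tag{14}$$

Suppose first that $K\ge1/\delta$, so that $B\ge cb$. The expected fraction of wrong coordinates in the output is at most $1/10+1/8<1/4$. By Assouad's argument (see Tsybakov, 2009, Chapter 2), the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^i}$ is at least $1/2$ on average over $\sigma$ and $i$. Pinsker's inequality then gives (14).

Otherwise $B=1$, and the learner identifies $\sigma$ with error probability at most $\delta$. The Bretagnolle–Huber inequality gives a divergence of at least $\log(1/(4\delta))\ge cb$, which proves the claim.

Let $\tau_k$ be the number of examples drawn from task $k$. The likelihood ratio of $\mathbb P_\sigma$ to $\mathbb P_{\sigma^i}$ is the product of $q_{\sigma_i}(\tau_k)/q_{1-\sigma_i}(\tau_k)$ over the tasks in block $i$. Each task therefore contributes to just one term of (14).

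Condition on the block of task $k$, the random bits, and the entire example sequences of all the other tasks. Then $\tau_k$ is a bounded stopping time for the examples of task $k$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so the conditional contribution of this task is at most $\mathcal I(\tau_k)$. This proves the first assertion.

For the second, $q_s\ge1/2$ implies that $\mathbb E_\circ\tau_k$ is at most twice the conditional expectation of $\tau_k$ under $Q_\sigma$. For a learner with budget $T$, the left side of (14) is therefore at most $2\iota T$. $\square$

### B.2 An Environment with Many Scales

Put $\eta=40\varepsilon$, and let $\ell\ge1$ be an integer with $\eta2^\ell\le1/2$. Given the block $i$, the environment $Q_\sigma$ produces pure noise with probability $1/2$. Otherwise it does the following.

1. Choose $j$ uniformly from $\{1,\dots,\ell\}$, and let $\beta=\pm2^{-j}$ with a uniform sign.
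2. Choose the side $\sigma_i$ with probability $(1+\eta2^j)/2$, and the other side otherwise.
3. Choose $v$ uniformly on that side.

By (13), a wrong coordinate costs $\eta/(4B)=10\varepsilon/B$, as required. Every scale makes the same contribution to this cost.

For given $j$ and $v$, put $\Delta=2^{-j}$ and $\xi_t=y_t\chi_v(x_t)$, and define

$$Y_{j,v}(t)=\frac12\prod_{r\le t}(1+\Delta\xi_r)+\frac12\prod_{r\le t}(1-\Delta\xi_r),\qquad Z_{j,s}(t)=2^{1-d}\sum_{v:\,v_1=s}Y_{j,v}(t).$$

Under pure noise these are positive martingales starting at $1$. The increment of $Y_{j,v}$ is a predictable multiple of $y_t\chi_v(x_t)$. So the martingales $Y_{j,v}-1$ for distinct $v$ are orthogonal, and every bounded stopping time satisfies

$$\mathbb E_\circ(Z_{j,s}(\tau)-1)^2=4^{1-d}\sum_{v:\,v_1=s}\mathbb E_\circ(Y_{j,v}(\tau)-1)^2.\tag{15}$$

Put $w=1/(2\ell)$. Then

$$q_s=\frac12+\frac w2\sum_j\big[(1+\eta2^j)Z_{j,s}+(1-\eta2^j)Z_{j,1-s}\big].$$

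It follows that

$$|q_0-q_1|\le\sum_{j,s}w\eta2^j|Z_{j,s}-1|,\qquad\min\{q_0,q_1\}\ge\frac14\Big(2+w\sum_{j,s}Z_{j,s}\Big).\tag{16}$$

### B.3 Planned Learners

**Lemma 11.** *For every integer $m\ge1$,*

$$\mathcal I(m)\le\frac{C\eta^2m}{\ell\log(2^d\ell)}.$$

*If $\ell=1$, then also $\mathcal I(m)\le C\eta^2$.*

*Proof.* By (16) and Minkowski's inequality,

$$\sqrt{\mathcal I(m)}\le2\eta\sum_{j,s}2^j\sqrt{G_{j,s}},\qquad G_{j,s}=\mathbb E_\circ\frac{w^2(Z_{j,s}(m)-1)^2}{2+wZ_{j,s}(m)}.$$

The integrand is at most $wZ_{j,s}(m)+w^2$. So $G_{j,s}\le2w$, which proves the second assertion.

Expanding the products gives

$$\mathbb E_\circ(Y_{j,v}(m)-1)^2=\sum_{r\ge2,\ r\text{ even}}\binom mr4^{-jr}\le\cosh(m4^{-j})-1.$$

Put $A=\log(2^d\ell)$ and $\gamma_j=m4^{-j}/A$. If $\gamma_j\le1$, then $\cosh(A\gamma_j)-1\le\gamma_j^2e^A$. In that case (15) yields

$$G_{j,s}\le w^2\,2^{1-d}\,\gamma_j^2\,2^d\ell=w\gamma_j^2.$$

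Combining the two bounds on $G_{j,s}$ and summing two geometric series, we get

$$\sqrt{\mathcal I(m)}\le C\eta\sqrt w\sum_j2^j\min\{1,m4^{-j}/A\}\le C\eta\sqrt{wm/A}.\qquad\square$$

Take the largest allowed $\ell$, which is at least $cL$. Lemmas 10 and 11 give $\sum_km_k\ge cbL(d+\log L)/\varepsilon^2$. This is the lower bound in Theorem 1.

### B.4 Sequential Learners

A sequential learner can discard most tasks early and continue only with those whose first examples look promising. The next lemma limits what this can achieve.

**Lemma 12.** *Let $Z=Z_{j,s}$ and $M=d4^j/2$. For every bounded stopping time $\tau$,*

$$\mathbb E_\circ\frac{(Z(\tau)-1)^2}{Z(\tau)+1}\le C\,\mathbb E_\circ\min\{1,\tau^2/M^2\}.$$

*Proof.* Let $\tau'=\min\{\tau,M\}$. Fix $v$, write $Y=Y_{j,v}$, and let $U$ be half the difference of the two products that define $Y$. Then

$$Y_{t+1}=Y_t+\Delta U_t\xi_{t+1},\qquad U_{t+1}=U_t+\Delta Y_t\xi_{t+1},\qquad Y_t^2-U_t^2=(1-\Delta^2)^t\le1.$$

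Let $\zeta$ be the first time that $|U_t|\ge1$, and put $\tau''=\min\{\tau',\zeta\}$. Up to time $\zeta$, the increments of $U$ are at most $\sqrt2\Delta$ in size. The Burkholder–Davis–Gundy inequality gives

$$\mathbb E_\circ\max_{t\le\tau''}U_t^4\le C\Delta^4\,\mathbb E_\circ\tau'^2.$$

Hence $\Pr_\circ(\zeta\le\tau')\le C\Delta^4\mathbb E_\circ\tau'^2$. By the Cauchy–Schwarz inequality we also have

$$\mathbb E_\circ(Y_{\tau''}-1)^2=\Delta^2\,\mathbb E_\circ\sum_{t<\tau''}U_t^2\le C\Delta^4\,\mathbb E_\circ\tau'^2.$$

At time $\zeta$ we have $|U|\le2$, and so $Y^2+U^2\le9$. The process $(Y_t^2+U_t^2)/(1+\Delta^2)^t$ is a martingale. On the event $\zeta<\tau'$, the conditional expectation of $Y_{\tau'}^2$ given the first $\zeta$ examples is therefore at most $9e^{M\Delta^2}=9e^{d/2}$. Altogether,

$$\mathbb E_\circ(Y_{\tau'}-1)^2\le Ce^{d/2}\Delta^4\,\mathbb E_\circ\tau'^2.$$

Now $\Delta^4=d^2/(4M^2)$, and $d^2e^{d/2}2^{-d}$ is bounded. So (15) gives

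$$\mathbb E_\circ(Z(\tau')-1)^2\le C\,\mathbb E_\circ\tau'^2/M^2.\tag{17}$$

This bounds the part of the expectation in the lemma on which $\tau\le M$.

On the event $\tau>M$, bound the integrand by $Z(\tau)+1$. By optional stopping and the inequality $z+1\le(z-1)^2+3$,

$$\mathbb E_\circ[Z(\tau)+1;\tau>M]=\mathbb E_\circ[Z(M)+1;\tau>M]\le\mathbb E_\circ(Z(\tau')-1)^2+3\Pr\nolimits_\circ(\tau>M).$$

Both terms are at most $C\,\mathbb E_\circ\tau'^2/M^2$, the first by (17). $\square$

We have $\sum_{j,s}w=1$, so (16) implies $\sum_{j,s}w(Z_{j,s}+1)\le4\min\{q_0,q_1\}$. The Cauchy–Schwarz inequality, (16) and Lemma 12 now give

$$\mathcal I(\tau)\le4w\eta^2\sum_{j,s}4^j\,\mathbb E_\circ\frac{(Z_{j,s}(\tau)-1)^2}{Z_{j,s}(\tau)+1}\le Cw\eta^2\,\mathbb E_\circ\sum_j4^j\min\Big\{1,\frac{\tau^2}{d^216^j}\Big\}\le\frac{C\eta^2}{\ell d}\,\mathbb E_\circ\tau.$$

Take the largest allowed $\ell$ and apply Lemma 10. This proves the lower bound in Theorem 2.

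### B.5 Equal-Sized Learners

Consider a successful learner that draws $m$ examples from each of $n$ tasks. Lemma 10, together with the case $\ell=1$ of Lemma 11, gives

$$n\ge cb/\varepsilon^2.\tag{18}$$

To bound $m$ we use different environments for the same family. For every even $k\ge2$ there are distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which

$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/k.$$

This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|t|$. Let $k$ be the least even integer with $2^k\ge\varepsilon^{-4}$. Put $\Delta=C_2k\varepsilon$, which is at most $1$ if $\varepsilon_0$ is small.

Given the block $i$, the task is pure noise with probability $1/2$. Otherwise $v$ is uniform on $\mathbb F_2^d$ and $\beta=\Delta t$, where $t\sim\nu_1$ if $v_1=\sigma_i$ and $t\sim\nu_0$ if not. By (13), a wrong coordinate costs at least $c\Delta/(8kB)$. This is at least $10\varepsilon/B$ when the constant $C_2$ is large.

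Expand $q_0(m)-q_1(m)$ in the products $\prod_{t\in S}y_t\chi_v(x_t)$. For distinct pairs $(v,S)$ with $S$ nonempty, these products are orthonormal under pure noise. The coefficients vanish when $|S|\le k$. Otherwise they are at most $2^{-d}\Delta^{|S|}$ in absolute value. Hence

$$\mathcal I(m)\le2^{1-d}\sum_{r>k}\frac{(m\Delta^2)^r}{r!}.$$

If $m\Delta^2\le d/4$, the right side is at most $2^{1-d}2^{-k}e^{d/2}\le C\varepsilon^4/d$. Lemma 10 then gives $nm\ge n\ge cbd/\varepsilon^4$.

Otherwise $m\ge cd/(\varepsilon^2L^2)$, and (18) gives $nm\ge cbd/(\varepsilon^4L^2)$. In both cases the lower bound in Theorem 3 holds. $\square$
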